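# Asynchronous Variance-Reduced Distributed Learning with Optimal Error for Any Number of Byzantine Clients

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study strongly convex distributed learning with $r$ randomly participating regular clients and $q$ Byzantine clients, where $q$ may exceed $r$ and the server has no trusted data. Zhu, Huang, Zhao and Xu proved linear convergence to a squared error that is quadratic in $q$, proportional to the dimension, and positive even without attackers. We replace their norm penalty by a matrix shrinkage computed from a convex program. When $q$ is known, the total squared error of the regular clients converges linearly to within any prescribed factor of $q\sigma^2/\mu^2$ or less. Here $\mu$ is the strong convexity constant and $\sigma^2$ is the largest eigenvalue of the covariance of the regular gradients at the optimum. This bound does not depend on the dimension, the condition number, the participation probability or the sampling variance. Its leading constant is optimal for every Byzantine minority and for arbitrarily large Byzantine majorities. A refinement is optimal within a factor of four for every covariance spectrum. We also treat unknown $q$.**

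## I. Introduction

In distributed learning, a server coordinates clients that keep their data locally. Some clients may be Byzantine and send arbitrary messages. When the regular clients hold different data, an attacker can pose as an unusual but honest client, so some error is unavoidable. This paper asks how large that error must be when the proportion of attackers is unrestricted.

One family of defenses combines the messages into a single robust gradient. Its error and complexity under heterogeneity are studied in [1]–[4]. Spectral filters make the error depend on the top eigenvalue of the gradient covariance [5], [6]. Variance reduction and partial participation are treated in [7]–[9]. These methods produce one model and need a Byzantine minority.

A second family keeps one model per client and couples the models by a norm penalty of weight $\lambda$ [10]. Zhu et al. [11] added SAGA [12] and participation with probability $\gamma$, obtaining the method AsynRSA-VR. Their Theorem 1 holds for any $q$ and bounds the sum of the squared errors of the regular clients and the server. With $J$ samples per client and condition number $\kappa$, its contraction factor is at best $1-\gamma/(12J(1+\kappa)^2)$. In dimension $d$, its steady-state bound satisfies

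$$\triangle_1\ \ge\ \frac{\lambda^2d}{\gamma\mu^2}\left(q^2+(1-\gamma)r^2\right).\tag{1}$$

For the large $\lambda$ that makes the penalty exact, clients training alone already have total error at most $r\lambda^2d/\mu^2$. So this bound shows no benefit to the clients from collaboration once $q\ge\sqrt r$.

The closest results for a Byzantine majority come from list-decodable learning. Let $n=r+q$. Charikar, Steinhardt and Valiant [13] fit one parameter per loss under a spectral regularizer. For strongly convex losses they return a list containing a point with squared error $\tilde O((n/r)S^2/\mu^2)$, where $S$ bounds the spectral heterogeneity over the whole domain. For mean estimation, [14], [15] attain the optimal order using Ky Fan norms and subspaces of dimension $O(n/r)$. Liu et al. [16] estimate the gradient inside such a subspace from trusted server data. Allouah et al. [17] interpolate between local and robust global training with a scalar weight, for a Byzantine minority.

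**Our contributions.** Under the convexity and smoothness assumptions of [11], we improve its main theorem as follows.

- For known $q$, we reduce the steady-state error of the regular clients to essentially $q\sigma^2/\mu^2$, where $\sigma^2\le\lambda^2d$. The iterations needed per constant-factor contraction drop from $O(J\kappa^2/\gamma)$ to $O((J+\kappa^2)/\gamma)$ (Theorem 1).
- With $\lambda$ known and $q$ unknown, as in [11], we obtain $O(q\lambda^2d/\mu^2)$ for every $q$ (Corollary 1).
- We prove matching lower bounds, including the exact constant for Byzantine majorities (Theorem 2).

The idea of relying on one's own data in a few directions and on the other clients elsewhere comes from [15], [16]. For mean estimation it already gives an error of order $(n/r)\sigma^2$ per client. To our knowledge, what is new here is the sharp constant, the dependence on the whole spectrum, and their attainment for general strongly convex losses. Heterogeneity is measured only at the optimum, and the error carries no factor of $\kappa$.

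## II. Problem Formulation and Algorithm Design

Let $\mathcal R\subseteq\{1,\dots,n\}$ be the unknown set of regular clients, with $|\mathcal R|=r\ge1$. As in [11], the target is

$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i\in\mathcal R}f_i(x)+f_0(x),\qquad f_i(x)=\frac1J\sum_{j=1}^Jf_i(x;j),\tag{2}$$

where $f_0$ is a public regularizer. The server knows the sender of each message. Byzantine clients may collude, participate whenever they wish, and observe everything up to and including the current iteration. Client $i$ has a model $x_i^k$, and we measure

$$E^k:=\sum_{i\in\mathcal R}\|x_i^k-x^*\|^2 .$$

Heterogeneity enters through the matrix

$$H:=\sum_{i\in\mathcal R}h_ih_i^\top,\qquad h_i:=\nabla f_i(x^*)-\frac1r\sum_{l\in\mathcal R}\nabla f_l(x^*).$$

Let $\eta_1\ge\eta_2\ge\cdots$ be its eigenvalues, padded with zeros, and put $\sigma^2:=\eta_1/r$. For real $t\ge0$, the Ky Fan sum of $H$ is

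$$\|H\|_{(t)}:=\sum_{l\le\lfloor t\rfloor}\eta_l+(t-\lfloor t\rfloor)\eta_{\lfloor t\rfloor+1}=\max_{0\preceq P\preceq I,\ \operatorname{tr}P\le t}\operatorname{tr}(PH).\tag{3}$$

We write $\Lambda$ for any upper bound on $\max_{i\in\mathcal R}\|\nabla f_i(x^*)\|$, so that $\sigma^2\le\operatorname{tr}H/r\le\Lambda^2$. The exact-penalty condition of [11, Lemma 1] allows $\Lambda=\lambda\sqrt d$.

At each iteration the server forms tentative models $z_1,\dots,z_n$ and applies one affine map to all of them:

$$z_i\mapsto Fz_i+b,\qquad 0\preceq F\preceq I .$$

The choice $F=0$ enforces consensus, while $(F,b)=(I,0)$ is local training. We want $F$ to be small, yet the map must not move the mean of any possible regular set too far.

Let $s\in\{1,\dots,n\}$ be a presumed lower bound on $r$. Let $\mathcal W$ be the set of symmetric positive semidefinite $n\times n$ matrices $W$ with nonnegative entries summing to one, whose row sums $w_i$ satisfy

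$$sW_{ii}\le w_i\le nW_{ii}.$$

This relaxation is in the spirit of the $k$-means program of [18]. If $r\ge s$, it contains $W^{\mathcal R}:=\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal R}^\top/r^2$. For $\tau\in(0,1)$ and $u_i:=(I-F)z_i-b$, define

$$\Phi(F,b;W):=\sum_{i,j}W_{ij}\Big(\langle u_i,u_j\rangle-\frac\tau2(z_i-z_j)^\top F(I-F)(z_i-z_j)\Big),$$

$$P(F):=\tau F\big(I-(1-\tau)F\big)^{-1}.$$

Note that $0\preceq P(F)\preceq I$. Given a step size $\alpha$ and a tolerance $\varepsilon\ge0$, the server selects $(F,b)$ by one of two rules.

**Rule A** uses no information about heterogeneity:

$$\operatorname{tr}P(F)\le\frac{n-s}{s},\qquad \max_{W\in\mathcal W}\Phi(F,b;W)\le\frac{\tau^2\varepsilon}{n}.\tag{4}$$

**Rule B** uses a bound $\bar\sigma\ge\sigma$ and adapts to the actual $q$:

$$\max_{W\in\mathcal W}\Big[\Phi(F,b;W)+\alpha^2\bar\sigma^2\big(\operatorname{tr}P(F)-\psi(W)\big)\Big]\le\frac{\tau^2\varepsilon}{n},\tag{5}$$

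where $\psi(W):=n\operatorname{tr}W-1+\left(\frac1s-\frac1n\right)\sum_i(1-nw_i)_+$.

The tentative models come from SAGA steps on $\tilde f_i(x;j):=f_i(x;j)+\omega f_0(x)$, where $\omega\ge0$ approximates $1/r$. We write $\tilde f_i:=f_i+\omega f_0$ and set

$$\nu:=(1+\omega)\mu,\qquad \tau:=\alpha\nu .$$

---

**Algorithm 1** Asynchronous Spectral Shrinkage Aggregation with Variance Reduction

**Regular client $i$.** Initialize $G_{i,j}^0=0$ for $j=1,\dots,J$. When active at iteration $k$:

1. Download $x_i^k$ and draw a sample index $\xi_i^k$.
2. Send $\zeta_i^k=\nabla\tilde f_i(x_i^k;\xi_i^k)-G^k_{i,\xi_i^k}$.
3. Store $G^{k+1}_{i,\xi_i^k}=\nabla\tilde f_i(x_i^k;\xi_i^k)$. All other entries are unchanged.

**Central server.** Initialize $x_i^0$ and $m_i^0=0$ for all $i$. At iteration $k$:

1. Collect the messages $\zeta_i^k$, taking $\zeta_i^k=0$ for silent clients.
2. For all $i$, set $g_i^k=m_i^k+\zeta_i^k/\gamma$, $\ m_i^{k+1}=m_i^k+\zeta_i^k/J$ and $z_i=x_i^k-\alpha g_i^k$.
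3. Select $(F,b)$ by Rule A or Rule B, and set $x_i^{k+1}=Fz_i+b$ for all $i$.

---

## III. Convergence Analysis

We work under the following assumptions. All proofs are in the appendices.

**Assumption 1.** *The functions $f_0$ and $f_i$, $i\in\mathcal R$, are $\mu$-strongly convex.*

**Assumption 2.** *The gradients of $f_0$ and of all $f_i(\cdot\,;j)$, $i\in\mathcal R$, are $L$-Lipschitz.*

**Assumption 3.** *Given the history before iteration $k$, for each $i\in\mathcal R$ and each $j$, client $i$ is active and draws $\xi_i^k=j$ with probability $\gamma/J$.*

Let $\kappa:=L/\mu$. Put $K:=\kappa$ if all regular sample losses are convex, and $K:=\kappa^2$ otherwise.

The first lemma shows that the aggregation step is always possible. The second shows that it is almost nonexpansive on the regular clients.

**Lemma 1.** *For all $z_1,\dots,z_n$, each of (4) and (5) has a solution with $\varepsilon=0$. Both are convex feasibility problems in $(F,b)$.*

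**Lemma 2.** *Let $0\preceq F\preceq I$ and $b,x\in\mathbb R^d$. If $\sum_{i\in\mathcal R}v_i=0$, then*

$$\sum_{i\in\mathcal R}\|Fz_i+b-x\|^2\le\frac{1}{1-\tau}\sum_{i\in\mathcal R}\|z_i-x-v_i\|^2+\frac1\tau\sum_{i\in\mathcal R}v_i^\top P(F)v_i+\frac r\tau\Phi(F,b;W^{\mathcal R}).\tag{6}$$

*Proof.* See Appendix I for both lemmas. □

**Theorem 1.** *Suppose Assumptions 1–3 hold and $s\le r$. Fix $\delta\in(0,1)$ and choose $\alpha>0$ so that*

$$\tau=\alpha\nu\le\gamma\min\left\{\frac{\delta}{12K},\frac1{2J}\right\}.\tag{7}$$

*Let $\rho:=1-(1-\delta)\tau$. For every $q\ge0$ and every attack,*

$$\mathbb E[E^k]\le\mathbb E[T^k]\le\rho^kT^0+\frac{\Delta+4\Gamma/\delta+\varepsilon}{1-\delta}.\tag{8}$$

*Here the Lyapunov function is*

$$T^k:=E^k+\frac{4J\alpha^2}{\gamma^2(1-\tau)(1-\delta\tau/2)}S^k,\qquad S^k:=\sum_{i\in\mathcal R}\frac1J\sum_{j=1}^J\|G_{i,j}^k-\nabla\tilde f_i(x^*;j)\|^2,$$

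*and the error terms are*

$$\Gamma:=\frac{r(\omega-1/r)^2\|\nabla f_0(x^*)\|^2}{\nu^2},\qquad \Delta:=\begin{cases}\|H\|_{((n-s)/s)}/\nu^2&\text{under Rule A},\\[2pt](n/s)\,q\bar\sigma^2/\nu^2&\text{under Rule B}.\end{cases}$$

*In particular, if $q$ is known, Rule A with $s=r$ and $\omega=1/r$ gives $\Gamma=0$ and*

$$\Delta=\frac{\|H\|_{(q/r)}}{\nu^2}\le\frac{\min\{q\sigma^2,\operatorname{tr}H\}}{\mu^2}.\tag{9}$$

*Proof.* See Appendix II. □

**Remark 1.** By (1), the quantity (9) is smaller than $\triangle_1$ by a factor of at least $(q/\gamma)(\lambda^2d/\sigma^2)\ge q/\gamma$. If $q=0$, Rule A with $s=n$ is solved by averaging, and the method converges linearly to $x^*$ for every $\gamma$. For fixed $\delta$, a constant-factor contraction takes $O((J+K)/\gamma)$ iterations.

An inactive client holds only its last downloaded model. The total error $\check E^k$ of these copies satisfies $\mathbb E\check E^{k+1}=(1-\gamma)\mathbb E\check E^k+\gamma\mathbb EE^k$, so it obeys the same steady-state bound.

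AsynRSA-VR needs $\lambda$ but no information about $q$. The next result uses the same information. Each client also runs SAGA privately on $f_i$, with iterates $\ell_i^k$. Its output $\hat x_i^k$ is the projection of $x_i^k$ onto the ball of radius $\Lambda/\mu$ centered at $\ell_i^k$.

**Corollary 1.** *Suppose Assumptions 1–3 and (7) hold with $\delta=1/2$. Use Rule B with $s=\lceil n/2\rceil$, $\omega=1/n$ and $\bar\sigma=\Lambda$. Then for every $q\in\{0,\dots,n-1\}$,*

$$\mathbb E\sum_{i\in\mathcal R}\|\hat x_i^k-x^*\|^2\le2\rho^k(T^0+T^0_{\rm loc})+\frac{16q\Lambda^2}{\mu^2}+4\varepsilon,$$

*where $T^0_{\rm loc}$ is the sum of the initial Lyapunov values of the private runs.*

*Proof.* See Appendix II. □

**Remark 2.** The bound of [11] also covers a server model, which can be recovered by standard means. If $q<r$, let $x_0^k$ be a geometric median of $x_1^k,\dots,x_n^k$. The triangle inequality gives $(r-q)\|x_0^k-x^*\|\le2\sum_{i\in\mathcal R}\|x_i^k-x^*\|$, so $\|x_0^k-x^*\|^2\le4rE^k/(r-q)^2$. If $q\ge r$, the minimizer of $f_0$ is within $r\Lambda/\mu$ of $x^*$, so it meets the bound $\triangle_1$ without any communication.

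**Remark 3.** The server stores $2n$ vectors and solves one convex program per iteration. The maxima in (4) and (5) are semidefinite programs, and the proof of Lemma 1 allows $(F,b)$ to be restricted to the span of the $z_i$. For $\varepsilon>0$, the ellipsoid method [19] therefore finds a solution in time polynomial in the input length and $\log(1/\varepsilon)$. This is considerably more server work than in [11]. An active client still exchanges one vector in each direction.

We now show that the error cannot be improved. The next theorem covers all algorithms, including randomized ones and those that exchange entire loss functions. The *error* of an algorithm is the expected sum of squared distances from the regular clients' outputs to $x^*$.

**Theorem 2.** *Fix $r\ge2$, $q\ge1$ and $H_0\succeq0$. Let $\nu=(1+1/r)\mu$ and $\Delta_0:=\|H_0\|_{(q/r)}/\nu^2$. For every algorithm, even one that knows $q$ and $H_0$, there are an attack and an instance satisfying Assumptions 1 and 2 with $H\preceq H_0$ on which the error is at least*

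*(a) $\Delta_0$, if $q<r$;*

*(b) $\Delta_0$, if $q=mr/2$ for an integer $m\le d$, the number $m+1$ divides $r$, and the $m$ largest eigenvalues of $H_0$ are equal;*

*(c) $\Delta_0/4$ for every $q$, if $\operatorname{rank}H_0\le r-1$.*

*For unknown $q$, the following also holds.*

*(d) Let $n=2ms$ with integers $2\le m\le\min\{s,d\}$. Every algorithm that is not told $q$ has error at least $\frac1{64}(n/s)\,q\bar\sigma^2/\mu^2$ on some instance with $r\ge s$, $q\ge1$ and $\sum_{i\in\mathcal R}\nabla f_i(x^*)\nabla f_i(x^*)^\top\preceq r\bar\sigma^2I$.*

*Proof.* See Appendix III. □

**Remark 4.** Every matrix $H$ has rank at most $r-1$, so (c) covers all possible spectra. Since $\delta$ and $\varepsilon$ can be arbitrarily small in Theorem 1, $\Delta_0$ is the exact minimax steady-state error in cases (a) and (b). Part (d) shows that the factor $n/s$ of Rule B is needed in general. These statements concern classes defined by second moments, and additional assumptions may allow smaller errors. We do not claim that the iteration count is optimal.

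## IV. An Example

We illustrate the bounds by a calculation and report no numerical experiments. Take

$$f_i(x;j)=\frac\mu2\|x\|^2-\langle a_i,x\rangle,\qquad f_0(x)=\frac\mu2\|x\|^2,\tag{10}$$

with $d=1000$, $r=1900$ and $H=r\sigma^2I$. Then $\lambda^2d\ge d\sigma^2$. The table lists total errors divided by $r$, in units of $\sigma^2/\nu^2$. Local training minimizes $f_i+f_0/r$.

| Byzantine fraction | Bound $\triangle_1$ of [11] | Local training | Bound (9) |
|---|---|---|---|
| $1/3$ | $\ge4.7\times10^5$ | $1000$ | $0.5$ |
| $2/3$ | $\ge7.6\times10^6$ | $1000$ | $2$ |
| $9/10$ | $\ge1.5\times10^8$ | $1000$ | $9$ |

By Theorem 2(a) and (b), each entry of the last column is exactly minimax over the class $H\preceq r\sigma^2I$. Even when 90% of the clients are Byzantine, collaboration reduces the error of local training more than a hundredfold.

## V. Conclusions

Matrix shrinkage combined with asynchronous SAGA converges linearly for any number of Byzantine clients. When that number is known, each attacker adds essentially at most $\sigma^2/\mu^2$ to the total squared error of the regular clients, and the leading constant cannot be reduced. Finding a nearly linear-time aggregation step with the same guarantee remains open.

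## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first respond to a fixed $W\in\mathcal W$ and then exchange the order of play. Put $c=\sum_iw_iz_i$, $y_i=z_i-c$, and

$$B=\sum_{i,j}W_{ij}y_iy_j^\top,\qquad C=\sum_iw_iy_iy_i^\top .$$

Since $W\succeq0$, we have $B\succeq0$. Since $W$ has nonnegative entries,

$$C-B=\frac12\sum_{i,j}W_{ij}(z_i-z_j)(z_i-z_j)^\top\succeq0 .$$

**Bounding $\operatorname{tr}(C^\dagger B)$.** This step is a matrix form of the classical bound on squared canonical correlations by the $\chi^2$ contingency [20].

Rows of $W$ with $w_i=0$ vanish. On the other indices, let $N_{ij}=W_{ij}/\sqrt{w_iw_j}$, let $Y$ have columns $\sqrt{w_i}\,y_i$, and let $a=(\sqrt{w_i})_i$. Then

$$N\succeq0,\quad B=YNY^\top,\quad C=YY^\top,\quad Ya=0,\quad \|a\|=1,\quad a^\top Na=1 .$$

The orthogonal projector $\Pi=Y^\top C^\dagger Y$ annihilates $a$, so $\Pi\preceq I-aa^\top$. Put $\theta_i=W_{ii}/w_i$ if $w_i>0$, and $\theta_i=1/n$ otherwise. Then $\theta_i\in[1/n,1/s]$ and

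$$\operatorname{tr}(C^\dagger B)=\operatorname{tr}(\Pi N)\le\operatorname{tr}N-1\le\sum_{i=1}^n\Big(\theta_i-\frac1n\Big).$$

The last sum is at most $(n-s)/s$. It also equals

$$n\operatorname{tr}W-1+\sum_i\Big(\theta_i-\frac1n\Big)(1-nw_i),$$

which is at most $\psi(W)$. Therefore

$$\operatorname{tr}(C^\dagger B)\le\min\{(n-s)/s,\ \psi(W)\}.\tag{11}$$

**Choosing $(F,b)$ for this $W$.** Write $C=\sum_lc_lo_lo_l^\top$ with $c_l>0$ and orthonormal $o_l$. Let $\beta_l=o_l^\top Bo_l/c_l\in[0,1]$, and set

$$t_l=\frac{\beta_l}{\beta_l+\tau(1-\beta_l)},\qquad F=\sum_lt_lo_lo_l^\top,\qquad b=(I-F)c .$$

Then $u_i=(I-F)y_i$. Both $B$ and $C$ vanish on $\ker C$, so

$$\begin{aligned}\Phi(F,b;W)&=\operatorname{tr}\big((I-F)^2B\big)-\tau\operatorname{tr}\big(F(I-F)(C-B)\big)\\&=\sum_lc_l(1-t_l)\big[(1-t_l)\beta_l-\tau t_l(1-\beta_l)\big]=0 .\end{aligned}$$

Moreover $\tau t_l/(1-(1-\tau)t_l)=\beta_l$. Hence $\operatorname{tr}P(F)=\operatorname{tr}(C^\dagger B)$, which obeys (11). Finally, $\|b\|\le\max_i\|z_i\|$.

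**Exchanging minimum and maximum.** The first part of $\Phi$ is convex in $(F,b)$, because $W\succeq0$ and each $u_i$ is affine. The second part is a nonnegative combination of the convex functions $F\mapsto\|Fv\|^2-v^\top Fv$. The function $\operatorname{tr}P(F)$ is convex because $t\mapsto\tau t/(1-(1-\tau)t)$ is convex on $[0,1]$. In $W$, the function $\Phi$ is linear and $\psi$ is convex.

For a continuous convex–concave function on a product of nonempty compact convex sets, $\min\max=\max\min$ [21]. For (5), apply this to the bracketed function on

$$\{(F,b):0\preceq F\preceq I,\ \|b\|\le\max_i\|z_i\|\}\times\mathcal W .$$

For (4), apply it to $\Phi$ after adding the constraint $\operatorname{tr}P(F)\le(n-s)/s$. In both cases the response above shows that the value is at most zero. □

*Proof of Lemma 2.* All sums are over $\mathcal R$. Let $\bar z$ and $\bar u$ be the averages of $z_i$ and $u_i$ over $\mathcal R$, and now put $y_i=z_i-\bar z$. Then

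$$\Phi(F,b;W^{\mathcal R})=\|\bar u\|^2-\frac\tau r\sum_iy_i^\top F(I-F)y_i ,$$

and $Fz_i+b-x=(\bar z-x-\bar u)+Fy_i$. Since $\sum_iy_i=0$, Young's inequality gives

$$\begin{aligned}\sum_i\|Fz_i+b-x\|^2&\le\frac{r\|\bar z-x\|^2}{1-\tau}+\frac{r\|\bar u\|^2}{\tau}+\sum_iy_i^\top F^2y_i\\&=\frac{r\|\bar z-x\|^2}{1-\tau}+\frac r\tau\Phi(F,b;W^{\mathcal R})+\sum_iy_i^\top Fy_i .\end{aligned}\tag{12}$$

For $t\in(0,1]$ and scalars $y,v$, the Cauchy–Schwarz inequality gives

$$ty^2\le\frac{(y-v)^2}{1-\tau}+\frac{v^2}{1/t-(1-\tau)},$$

because the two denominators are positive and sum to $1/t$. Apply this in an eigenbasis of $F$, where zero eigenvalues contribute nothing to the left side. We obtain

$$y_i^\top Fy_i\le\frac{\|y_i-v_i\|^2}{1-\tau}+\frac1\tau v_i^\top P(F)v_i .$$

Insert this in (12). As $\sum_i(y_i-v_i)=0$, we have $r\|\bar z-x\|^2+\sum_i\|y_i-v_i\|^2=\sum_i\|z_i-x-v_i\|^2$. This proves (6). □

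## Appendix II: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Sums over $i$ run over $\mathcal R$, and $\mathbb E_k$ conditions on the history before iteration $k$. By the optimality condition of (2),

$$g_i^*:=\nabla\tilde f_i(x^*)=h_i+\bar g,\qquad \bar g:=(\omega-1/r)\nabla f_0(x^*).$$

Define $e_i:=x_i^k-x^*-\alpha(g_i^k-g_i^*)$.

**Bounding the aggregation step.** Apply Lemma 2 with $x=x^*$ and $v_i=-\alpha h_i$. Since $z_i-x^*-v_i=e_i-\alpha\bar g$,

$$E^{k+1}\le\frac1{1-\tau}\sum_i\|e_i-\alpha\bar g\|^2+\underbrace{\frac{\alpha^2}\tau\operatorname{tr}(P(F)H)+\frac r\tau\Phi(F,b;W^{\mathcal R})}_{U}.$$

We claim that $U\le\tau(\Delta+\varepsilon)$. Recall that $W^{\mathcal R}\in\mathcal W$ and $\alpha^2/\tau=\tau/\nu^2$. Under Rule A, the claim follows from (3) and (4). Under Rule B, it follows from (5), the bound $\operatorname{tr}(P(F)H)\le r\bar\sigma^2\operatorname{tr}P(F)$, and

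$$r\psi(W^{\mathcal R})=q+qr\Big(\frac1s-\frac1n\Big)\le\frac{qn}s .$$

Next, Young's inequality gives

$$\|e_i-\alpha\bar g\|^2\le\frac{\|e_i\|^2}{1-\delta\tau/2}+\frac{2\alpha^2\|\bar g\|^2}{\delta\tau}.$$

Put $\pi:=(1-\tau)(1-\delta\tau/2)$ and $\Delta':=\Delta+4\Gamma/\delta+\varepsilon$. Using $\tau\le1/2$, we conclude that

$$E^{k+1}\le\frac1\pi\sum_i\|e_i\|^2+\tau\Delta' .\tag{13}$$

This holds for every realization and every choice of Byzantine messages.

**Bounding the gradient step.** This part follows the usual SAGA argument [12]. Let

$$A:=\sum_i\langle\nabla\tilde f_i(x_i^k)-g_i^*,\,x_i^k-x^*\rangle,\qquad Q:=\sum_i\frac1J\sum_j\|\nabla\tilde f_i(x_i^k;j)-\nabla\tilde f_i(x^*;j)\|^2 .$$

We have

$$A\ge\nu E^k,\qquad Q\le K\nu A.\tag{14}$$

The first inequality is strong convexity. For the second, note that each $\nabla\tilde f_i(\cdot\,;j)$ is $\kappa\nu$-Lipschitz, so $Q\le\kappa^2\nu^2E^k\le\kappa^2\nu A$. For convex sample losses, cocoercivity gives $Q\le\kappa\nu A$.

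For regular $i$, induction gives $m_i^k=\frac1J\sum_jG_{i,j}^k$. Hence $\mathbb E_kg_i^k=\nabla\tilde f_i(x_i^k)$. If client $i$ is active, define

$$X_i=\frac{\nabla\tilde f_i(x_i^k;\xi_i^k)-\nabla\tilde f_i(x^*;\xi_i^k)}\gamma,\qquad Z_i=\frac{G^k_{i,\xi_i^k}-\nabla\tilde f_i(x^*;\xi_i^k)}\gamma,$$

and otherwise let $X_i=Z_i=0$. Then $g_i^k-g_i^*=X_i-(Z_i-\mathbb E_kZ_i)$. By Assumption 3, $\sum_i\mathbb E_k\|X_i\|^2=Q/\gamma$ and $\sum_i\mathbb E_k\|Z_i\|^2=S^k/\gamma$. Consequently,

$$\mathbb E_k\sum_i\|e_i\|^2\le E^k-2\alpha A+\frac{2\alpha^2}\gamma(Q+S^k).\tag{15}$$

Each table entry is refreshed with probability $\gamma/J$, so

$$\mathbb E_kS^{k+1}=\Big(1-\frac\gamma J\Big)S^k+\frac\gamma JQ.\tag{16}$$

**Combining the bounds.** Let $M:=4J\alpha^2/\gamma^2$, so that $T^k=E^k+MS^k/\pi$. By (7) and (14), $6\alpha^2Q/\gamma\le\delta\alpha A/2$ and $\gamma/(2J)\ge\tau$. Adding $M$ times (16) to (15) therefore gives

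$$\begin{aligned}\mathbb E_k\Big[\sum_i\|e_i\|^2+MS^{k+1}\Big]&\le E^k-2\alpha A+\frac{6\alpha^2}\gamma Q+\Big(1-\frac\gamma{2J}\Big)MS^k\\&\le\big(1-(2-\delta/2)\tau\big)E^k+\rho MS^k .\end{aligned}$$

Furthermore,

$$\pi\rho=(1-\tau)(1-\delta\tau/2)\big(1-(1-\delta)\tau\big)\ge1-(2-\delta/2)\tau .$$

Dividing by $\pi$ and using (13), we obtain $\mathbb E_kT^{k+1}\le\rho T^k+\tau\Delta'$. Iterating proves (8). Finally, (9) follows from $\|H\|_{(t)}\le\min\{t\eta_1,\operatorname{tr}H\}$ and $\nu\ge\mu$. □

*Proof of Corollary 1.* Let $x_i^\circ=\arg\min f_i$. The private run is Algorithm 1 for a single client, with $\omega=0$, the same $\tau$, and the identity as aggregation. The preceding proof applies to it with target $x_i^\circ$ and $\Delta'=0$. Thus $\mathbb E\sum_i\|\ell_i^k-x_i^\circ\|^2\le\rho^kT^0_{\rm loc}$.

By strong convexity, the ball of radius $\Lambda/\mu$ centered at $x_i^\circ$ contains $x^*$. The projection $p_i$ of $x_i^k$ onto this ball therefore satisfies

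$$\|p_i-x^*\|\le\min\{\|x_i^k-x^*\|,\ 2\Lambda/\mu\}.$$

The identity minus a convex projection is nonexpansive. So translating a ball moves the projection of a point by at most the length of the translation, and $\|\hat x_i^k-p_i\|\le\|\ell_i^k-x_i^\circ\|$. It follows that

$$\mathbb E\sum_i\|\hat x_i^k-x^*\|^2\le2\min\{\mathbb EE^k,\ 4r\Lambda^2/\mu^2\}+2\rho^kT^0_{\rm loc}.$$

If $q>r$, the second term of the minimum proves the claim.

If $q\le r$, then $s\le r$ and Theorem 1 applies with $\Delta\le2q\Lambda^2/\mu^2$. Since $\|\nabla f_0(x^*)\|\le r\Lambda$,

$$\Gamma\le\frac{rq^2\Lambda^2}{n^2\mu^2}\le\frac{q\Lambda^2}{4\mu^2}.$$

Hence $\mathbb EE^k\le\rho^kT^0+8q\Lambda^2/\mu^2+2\varepsilon$, which completes the proof. □

## Appendix III: Proof of Theorem 2

Assign a vector $a_i$ to each of the $n$ clients. Let all clients, including the Byzantine ones, follow the protocol with the losses (10). The joint law of the outputs then does not depend on which set is regular.

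For a regular set with mean vector $\bar a$, we have $\mu x^*=\frac r{r+1}\bar a$ and $h_i=\bar a-a_i$. If a client is regular in two such instances with optima $x'$ and $x''$, its two errors sum to at least $\|x'-x''\|^2/2$. Each family below is finite and independent of the algorithm, so the bounds also hold for the limit superior over iterations.

In parts (a)–(c), let $(\eta_l,o_l)$ be the eigenpairs of $H_0$ in decreasing order.

**Part (a).** Give $r-q$ clients the vector $0$, give $q$ clients $Do_1$, and give $q$ clients $-Do_1$, where $D^2q(r-q)/r=\eta_1$. The regular set is the first group together with either of the other two. In both cases $H=\eta_1o_1o_1^\top\preceq H_0$, and the optima are $\pm qDo_1/(r\nu)$. The average of the two errors is at least

$$(r-q)\frac{q^2D^2}{r^2\nu^2}=\frac{q\eta_1}{r\nu^2}=\Delta_0 .$$

**Parts (b) and (c).** Let $1\le m\le\min\{d,r-1\}$, and write $r=(m+1)t+r_0$ with integers $t\ge1$ and $0\le r_0\le m$. Choose $O\in\mathbb R^{(m+1)\times m}$ with orthonormal columns orthogonal to $\mathbf 1$. Set $v_j=\sum_{l\le m}\sqrt{\eta_l/t}\,O_{jl}\,o_l$ for $j=1,\dots,m+1$. Then

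$$\sum_jv_j=0,\qquad t\sum_jv_jv_j^\top=H_m:=\sum_{l\le m}\eta_lo_lo_l^\top\preceq H_0 .$$

For each pair $j\le l$, create $t$ clients with label $\{j,l\}$ and vector $v_j+v_l$. For each $j$, create $r_0$ further clients with label $\{j\}$ and vector $v_j$. This uses $r+m(r+r_0)/2$ clients, so it is possible whenever

$$m(r+r_0)\le2q.\tag{17}$$

Any remaining clients get the vector $0$ and no label.

Let $\mathcal R_j$ consist of the clients whose label contains $j$. It has $r$ members, mean vector $v_j$, optimum $v_j/\nu$, and $H=H_m$. The average error over these $m+1$ instances is at least

$$\frac{t}{m+1}\sum_{j<l}\frac{\|v_j-v_l\|^2}{2\nu^2}=\frac t{2\nu^2}\sum_j\|v_j\|^2=\frac1{2\nu^2}\sum_{l\le m}\eta_l .\tag{18}$$

In case (b), $r_0=0$, so (17) holds. The bound (18) equals $m\eta_1/(2\nu^2)=\Delta_0$.

In case (c), we may assume $H_0\ne0$ and, by (a), $q\ge r$. Take $m=\min\{\lfloor q/r\rfloor,\operatorname{rank}H_0\}$. Then (17) holds because $r_0\le r$. Also $\|H_0\|_{(q/r)}\le\sum_{l\le m+1}\eta_l\le2\sum_{l\le m}\eta_l$. So (18) is at least $\Delta_0/4$.

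**Part (d).** Let $o_1,\dots,o_m$ be orthonormal and $D^2=ms\bar\sigma^2$. Form $m$ groups of $s$ clients, and give group $l$ the vector $Do_l$. Give the other $ms$ clients the vector $0$. Consider two kinds of regular set.

1. For $l\le m$, take group $l$. Then $\mu x^*=\frac s{s+1}Do_l$, and each regular gradient at $x^*$ has norm $D/(s+1)\le\bar\sigma$.
2. For $j\le s$, take all clients with vector $0$ and the $j$-th member of every group. Then $r=ms+m\ge6$ and $\mu x^*=\frac D{r+1}\sum_lo_l$. Moreover,
$$\sum_{i\in\mathcal R}\nabla f_i(x^*)\nabla f_i(x^*)^\top=\sum_{i\in\mathcal R}a_ia_i^\top-(r+2)\mu^2x^*x^{*\top}\preceq D^2I\preceq r\bar\sigma^2I .$$

All $m+s\le2s$ instances are therefore admissible. Each of the $ms$ group members is regular in exactly one instance of each kind. The two corresponding optima are at distance at least $(\frac23-\frac17)D/\mu\ge D/(2\mu)$. Hence some instance has error at least

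$$\frac{ms}{2s}\cdot\frac{D^2}{8\mu^2}=\frac{n^2\bar\sigma^2}{64s\mu^2}\ge\frac1{64}\cdot\frac ns\cdot\frac{q\bar\sigma^2}{\mu^2}.\qquad\square$$
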